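# Single-Parameter Procurement Auctions with Partially Public Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goel, Karande and Wang showed that approximation algorithms can be made truthful when every valuation is a private multiple of one public set function. We ask whether the same holds for costs. A set of tasks must be divided among $n$ agents, and agent $i$ incurs cost $c_if(S)$ on a set $S$, where $c_i$ is private and $f$ is public. The objective is the largest cost (the makespan), or the $\ell_p$ norm of the costs for an integer $p$.

For every subadditive $f$, we turn any $\alpha$-approximation algorithm into a truthful $(1+\epsilon)\alpha$-approximate mechanism, using $n^{O(\epsilon^{-1}\log\epsilon^{-1})}$ queries and no additional randomness. For the makespan, this exponent is optimal up to a constant factor among all deterministic truthful black-box mechanisms, provided that $\alpha>1$, $\epsilon$ is small in terms of $\alpha$, and $n$ is large. If $f$ is only assumed to be non-decreasing, deterministic truthful black-box mechanisms with subexponentially many queries have factor $\Omega(\alpha^2)$, even for the total cost. The reduction gives a short proof that related machines admit a deterministic truthful PTAS, and extends that theorem to machines with class setup times.

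## 1 Introduction

It would be convenient if any approximation algorithm could be made truthful without looking inside it. In general this is impossible, even when each agent has a single private number [3]. Goel, Karande and Wang [9] found a rich setting in which it can be done: auctions where agent $i$ values a set $S$ at $v_if(S)$, with $v_i$ private and $f$ public. Their polynomial-time reduction loses a factor $O(\log n)$ in welfare. Huang, Wang and Zhou [12] later made the loss arbitrarily small.

The same factorization occurs when the auctioneer is buying. If deliveries are contracted out to couriers, then $f(S)$ is the length of a shortest tour through the addresses in $S$, and $c_i$ is the time that courier $i$ needs per kilometre. If orders are sent to workshops, then $f(S)$ is the total size of the orders in $S$ plus one setup for each product type among them. In both cases $f$ is subadditive, and the buyer cares about when the last agent finishes. This suggests the following problem.

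**Single-parameter procurement auctions with partially public costs:** There is a set $\mathcal J$ of $m$ items and a public function $f:2^{\mathcal J}\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$. Each of $n\ge2$ agents has a private multiplier $c_i>0$. We seek a truthful mechanism that partitions $\mathcal J$ into possibly empty sets $S_1,\dots,S_n$ so as to minimize
$$\big\|\big(c_1f(S_1),\dots,c_nf(S_n)\big)\big\|_p .$$
Throughout, $p$ is a positive integer or $\infty$.

The case $p=1$ is the total cost, and $p=\infty$ is the makespan. For additive $f$ and $p=\infty$ we obtain scheduling on related machines. There, the existence of a deterministic truthful PTAS was a major open problem until the work of Christodoulou and Kovács [4].

### Our Results and Techniques

We prove three theorems.

1. If $f$ is subadditive, any $\alpha$-approximation algorithm yields a truthful $(1+\epsilon)\alpha$-approximate mechanism that makes $n^{O(\epsilon^{-1}\log\epsilon^{-1})}$ queries (Theorem 1).
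2. For the makespan and subadditive $f$, every deterministic truthful black-box mechanism with this guarantee needs $n^{\Omega(\epsilon^{-1}\log\epsilon^{-1})}$ queries. This holds for every $\alpha>1$, all $\epsilon$ small enough in terms of $\alpha$, and large $n$ (Theorem 2).
3. For general non-decreasing $f$ and any $p$, a deterministic truthful black-box mechanism with $2^{o(n)}$ queries has factor $\Omega(\alpha^2)$ (Theorem 3). So costs, unlike the valuations of [9, 12], require a structural assumption such as subadditivity.

The mechanism uses the *vector-fitting* scheme of [9]. It runs the algorithm on a fixed list of multiplier vectors and returns the best resulting allocation. In [9], the list is kept short by rounding the number of agents at each multiplier to a power of a constant. That fails for the makespan, where the loss of one agent can double the optimum.

We round instead to a multiple of the number of *much cheaper* agents that have been kept. Each discarded agent can then pass her bundle to a much cheaper one. A count is expensive to record only when it greatly increases the number of kept agents, and that number never exceeds $n$. The description lengths therefore telescope to $O(\log n)$ bits for fixed $\epsilon$.

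The lower bounds allow adaptive queries and arbitrary output allocations. The black box holds back a very good allocation and reveals it only on queries that match a secret. This allocation gives *every* agent less work than she had before. Truthfulness therefore forbids the mechanism from switching to it when an agent lowers her bid.

### Future Directions

We do not know whether randomization reduces the number of queries, or what the optimal exponent is for a fixed finite $p$. The proof of our rounding lemma works for every monotone symmetric norm, but our proof of truthfulness does not. It would be interesting to handle objectives such as the sum of the $k$ largest costs.

### Related Work

Truthful scheduling on related machines was introduced by Archer and Tardos [2]. For a constant number of machines, Andelman, Azar and Sorani [1] converted an FPTAS into a monotone one. The plan of running a scheduling algorithm on all rounded speed vectors goes back to them. Dhangwatnotai et al. [5] gave a truthful-in-expectation PTAS and a deterministic quasi-polynomial scheme. Deterministic truthful PTASs were found by Christodoulou and Kovács [4] for the makespan, and by Epstein, Levin and van Stee [6] for $\ell_p$ norms and other objectives. Both optimize over specially structured schedules and rely on additive job sizes. We know of no earlier polynomial-time black-box reduction with loss $1+\epsilon$ for an unbounded number of machines, even for additive $f$.

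Discarding extremely slow machines is standard; see [14, Lemma 2.2]. Im et al. [13] regularize machine speeds further, at a constant-factor loss.

Chawla, Immorlica and Lucier [3] ruled out general black-box reductions for welfare and for makespan, using feasibility constraints that distinguish between agents. From them and from Suksompong [16] we take the idea of hiding an allocation and changing bids one at a time. Our hard functions use random partitions, as in Feige's partition systems [8] and the value-query bounds of [15].

**Organization:** Sections 2 and 3 fix the model and notation. Section 4 adapts vector-fitting to costs and gives a quasi-polynomial mechanism as a warm-up. Section 5 proves the main result, and Section 6 proves the lower bounds. Two probabilistic lemmas are deferred to the appendices.

## 2 Preliminaries

### 2.1 Truthfulness and Monotonicity

We call $f(S_i)$ the *workload* of agent $i$, and $c_if(S_i)$ her *load*. Her utility is her payment minus her load. A deterministic mechanism is *truthful* if bidding $c_i$ always maximizes her utility. A *universally truthful* mechanism is a distribution over such mechanisms.

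Fix the other bids, and let $x_i(t)$ be the workload of agent $i$ when she bids $t$.

**Fact 1 ([2]).** *An allocation rule admits truthful payments if and only if every function $x_i$ is non-increasing. In that case, if the integral is finite, the payment*
$$c_ix_i(c_i)+\int_{c_i}^\infty x_i(t)\,dt$$
*is truthful and gives a truthful agent non-negative utility.*

### 2.2 Black-Box Mechanisms

The function $f$ is *subadditive* if $f(S\cup T)\le f(S)+f(T)$ for all disjoint $S,T$. It is *non-decreasing* if $f(S)\le f(T)$ whenever $S\subseteq T$.

A *black box* $\mathrm B$ takes a multiplier vector $\mathbf u$ and returns an allocation $\mathrm B(\mathbf u)$ whose objective value is at most $\alpha\ge1$ times the optimum for $\mathbf u$. It may be run on any non-empty subset of the agents. We write $u_i=\infty$ when agent $i$ is absent; she then receives nothing and has load $0$.

A *black-box mechanism* has access to $f$ and $\mathrm B$ only through *queries*. A query is either an evaluation of $f$ on a set or a call to $\mathrm B$.

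## 3 Notations and Basic Properties

Let $\mathrm{cost}_p(\mathbf c,\mathbf S)$ be the $\ell_p$ norm of the loads of the allocation $\mathbf S$, and let $\mathrm{OPT}(\mathbf c)$ be its minimum. As in [9], relabeling the agents or scaling all multipliers does not change the problem.

**Observation 1.** *Given $n$ bundles to be handed out one per agent, $\mathrm{cost}_p$ is minimized by matching larger workloads to smaller multipliers.*

For finite $p$ this is the rearrangement inequality applied to $p$-th powers. The case $p=\infty$ follows by taking a limit.

Fix $\delta\le1/2$ with $1/\delta$ an integer, and put
$$b=1+\delta,\qquad q=\min\{p,\lceil\log_b n\rceil\}.$$
Either $q=p$, or $q<p$ and $n^{1/q}\le b$. This gives the following.

**Observation 2.** *Every $\mathbf y\in\mathbb R^n$ satisfies $\|\mathbf y\|_p\le\|\mathbf y\|_q\le b\|\mathbf y\|_p$.*

Let $\lceil\mathbf c\rceil$ be obtained by rounding each entry of $\mathbf c$ up to an integer power of $b$. A vector $\mathbf d$ of powers of $b$ is *normalized* if $1=d_1\le\dots\le d_n$. In a normalized vector, agent $i$ has *class* $j$ if $d_i=b^j$.

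**Definition 1 (Fit).** *A vector $\mathbf u$ is a $\lambda$-fit for $\mathbf d$ if it is obtained from $\mathbf d$ by making some agents absent, and $\mathrm{OPT}(\mathbf u)\le\lambda\,\mathrm{OPT}(\mathbf d)$.*

## 4 Vector-Fitting Mechanisms for Costs

Let $\mathcal U$ be a finite set of multiplier vectors that does not depend on the bids and contains $(1,\infty,\dots,\infty)$. Let the range $\mathcal R$ consist of the allocations $\mathrm B(\mathbf u)$ for $\mathbf u\in\mathcal U$, together with all their permutations.

On bids $\mathbf c$, the mechanism computes $\mathbf d=\lceil\mathbf c\rceil$ and returns an allocation $\mathbf T\in\mathcal R$ that minimizes $\mathrm{cost}_q(\mathbf d,\mathbf T)$. Ties are broken by a rule that depends only on $\mathbf d$ and $\mathcal R$. By Observation 1, it suffices to examine one permutation for each $\mathbf u$. Since $q$ is an integer, the comparisons can be made exactly on $q$-th powers.

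**Lemma 1.** *This allocation rule admits truthful payments. The allocation and payments can be computed with $(n+1)|\mathcal U|$ queries, in time $|\mathcal U|$ times a polynomial in $n$, $m$, $1/\delta$ and the bit lengths of the bids and workloads.*

*Proof.* Suppose that agent $i$ raises her bid. If $d_i$ does not change, neither does the output. Otherwise $d_i$ grows to $d_i'$, and her workload changes from $x$ to $x'$. Each of the two outputs minimizes the sum of the $q$-th powers of the loads for its own vector. Adding the two resulting inequalities cancels the other agents and leaves
$$\big((d_i')^q-d_i^q\big)\big((x')^q-x^q\big)\le0 .$$
Hence $x'\le x$, and Fact 1 applies.

The range can give all items to another agent $i'$, at cost $d_{i'}f(\mathcal J)$. So $x_i(t)>0$ implies $t\le d_{i'}f(\mathcal J)/\mu$, where $\mu$ is the least positive workload in $\mathcal R$. Also, $x_i$ changes only at powers of $b$. The integral in Fact 1 is therefore a sum of polynomially many terms, each found by optimizing over the same range. ∎

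**Lemma 2.** *If $\mathcal U$ contains a $\lambda$-fit for every normalized vector, then the mechanism has factor $b^2\lambda\alpha$.*

*Proof.* After relabeling and scaling, we may assume that $\mathbf d$ is normalized. Let $\mathbf u\in\mathcal U$ be a $\lambda$-fit for it, and let $\mathbf X=\mathrm B(\mathbf u)$. The loads of $\mathbf X$ are the same under $\mathbf d$ and under $\mathbf u$. By Observation 2,
$$\mathrm{cost}_p(\mathbf c,\mathbf T)\le\mathrm{cost}_q(\mathbf d,\mathbf T)\le\mathrm{cost}_q(\mathbf d,\mathbf X)\le b\,\mathrm{cost}_p(\mathbf u,\mathbf X)\le b\alpha\lambda\,\mathrm{OPT}(\mathbf d).$$
Finally, $\mathrm{OPT}(\mathbf d)\le b\,\mathrm{OPT}(\mathbf c)$. ∎

### 4.1 A Simple Quasi-Polynomial Mechanism

Let $f$ be subadditive, let $\mathbf d$ be normalized, and let $L$ be an integer with $b^L\ge n/\delta$. Take an allocation with load vector $\mathbf y$, and move the bundles of all agents of class at least $L$ to agent 1. Her load grows by at most
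$$\sum_{i:\,d_i\ge b^L}\frac{y_i}{d_i}\ \le\ \delta\|\mathbf y\|_\infty\ \le\ \delta\|\mathbf y\|_p. \tag{1}$$
So discarding these agents gives a $(1+\delta)$-fit. It is determined by the sizes of the classes $0,\dots,L-1$, and we can take $|\mathcal U|\le(n+1)^L$. For the least valid $L$, this is $n^{O(\delta^{-1}\log(n/\delta))}$.

To reach polynomial size we must round the class sizes too. Some of them, however, must stay exact. With $n$ equal agents, $n$ items and $f(S)=|S|$, removing a single agent doubles the makespan. The precision of each count will therefore have to depend on the other counts.

## 5 The Main Result

**Theorem 1.** *Let $f$ be subadditive, let $p$ be a positive integer or $\infty$, and let $0<\epsilon\le1/2$. Given a deterministic $\alpha$-approximate black box, there is a deterministic truthful mechanism whose allocation has cost at most $(1+\epsilon)\alpha\,\mathrm{OPT}(\mathbf c)$. It makes $n^{O(\epsilon^{-1}\log\epsilon^{-1})}$ queries, none of which depends on the bids. Its remaining running time, including payments, is $n^{O(\epsilon^{-1}\log\epsilon^{-1})}$ times a polynomial in $m$ and the bit lengths of the bids and workloads.*

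*If the black box is randomized and $\alpha$-approximate in expectation, then the mechanism is universally truthful and its guarantee holds in expectation.*

For additive $f$, non-truthful PTASs are known for the makespan [11] and for $\ell_p$ norms [7]. Theorem 1 thus recovers the theorem of [4], and the $\ell_p$ result of [6] for integer $p$. The next two consequences appear to be new.

Suppose that jobs have sizes and types, and that $f(S)$ is the total size of $S$ plus a setup size for each type occurring in $S$. This is a weighted coverage function, and hence subadditive. Jansen, Maack and Mäcker [14] gave a PTAS for its makespan on related machines.

**Corollary 1.** *Makespan minimization on related machines with class setup times, where jobs and setups both scale with the private speed, has a deterministic truthful PTAS.*

Sometimes $f$ is hard to evaluate, and the black box returns with each bundle a plan, such as a tour, whose known length is at least $f(S)$. Suppose that its guarantee refers to these lengths and that agents must execute the plans. Then Lemmas 1 and 2 hold with plan lengths as the workloads in $\mathcal R$. The rest of the proof of Theorem 1 uses $f$ only through $\mathrm{OPT}$, so it is unchanged. Gørtz et al. [10] gave a constant-factor algorithm for visiting the points of a metric space in minimum makespan, using vehicles of different speeds based at one depot.

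**Corollary 2.** *This routing problem has a polynomial-time truthful constant-factor mechanism when the speeds are private and each vehicle drives the tour prescribed to it.*

### 5.1 Constructing the Range $\mathcal R$

**Overview:** We treat an agent as much cheaper than another if their classes differ by at least $W$. Set
$$W=\lceil\log_b(2/\delta^2)\rceil,\qquad \ell=\lceil\log_2n\rceil,\qquad L=\ell W .$$
Then $b^L\ge(2/\delta)^\ell\ge n/\delta$, so (1) applies. Moreover,
$$\sum_{t\ge W}b^{-t}=\frac{b^{1-W}}{\delta}\le\delta. \tag{2}$$

The following definition takes the place of the core of [9].

**Definition 2 (Core).** *The core of a normalized vector $\mathbf d$ is the vector produced by Algorithm 1.*

> **Algorithm 1: ConstructCore**
>
> Let $N_j$ be the number of agents of class $j$.
>
> For $j=0,\dots,L-1$:
> - Set $D_j=1$ if $j<W$, and $D_j=K_0+\dots+K_{j-W}$ otherwise.
> - Set $K_j=D_j\lfloor N_j/D_j\rfloor$, and keep the first $K_j$ agents of class $j$.
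>
> Make all other agents absent.

Since $K_0=N_0\ge1$, every $D_j$ is positive.

**Lemma 3.** *If $f$ is subadditive, then the core of $\mathbf d$ is a $(1+2\delta)$-fit for $\mathbf d$.*

*Proof.* Let $\mathbf S$ be optimal for $\mathbf d$, with load vector $\mathbf y$. No agent of class less than $W$ is discarded. For $W\le j<L$, fewer than $D_j$ agents of class $j$ are discarded, and exactly $D_j$ agents of class at most $j-W$ are kept. So we can assign to the discarded agents of class $j$ *distinct* hosts among these kept agents. Move each of their bundles to its host, and move the bundles of classes $L$ and above to agent 1.

For $t\ge W$, define a vector $\mathbf y^t$ as follows. If agent $h$ hosts an agent $i$ whose class exceeds her own by exactly $t$, put $y^t_h=y_i$. There is at most one such $i$. If there is none, put $y^t_h=0$. No agent has two hosts, so each entry of $\mathbf y$ is used at most once in $\mathbf y^t$. Hence $\|\mathbf y^t\|_p\le\|\mathbf y\|_p$.

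By subadditivity, the bundle of such an agent $i$ adds at most $d_hf(S_i)=b^{-t}y_i$ to the load of $h$. The triangle inequality, with (1) and (2), bounds the cost of the new allocation by
$$\|\mathbf y\|_p+\sum_{t\ge W}b^{-t}\|\mathbf y^t\|_p+\delta\|\mathbf y\|_p\le(1+2\delta)\|\mathbf y\|_p .$$
This allocation uses only kept agents. ∎

Call a sequence $(K_0,\dots,K_{L-1})$ of non-negative integers *admissible* if $K_0\ge1$, its sum is at most $n$, and each $K_j$ is a multiple of the number $D_j$ defined in Algorithm 1. For each admissible sequence, put into $\mathcal U$ the sorted vector with $K_j$ entries equal to $b^j$ and all other entries $\infty$.

Then $\mathcal U$ contains $(1,\infty,\dots,\infty)$ and a permutation of every core. A permutation suffices in Lemma 2, because $\mathcal R$ is closed under permutations.

### 5.2 Proof of Theorem 1

Take $\delta=1/\lceil6/\epsilon\rceil$ and run the mechanism of Section 4. It is truthful by Lemma 1. By Lemmas 2 and 3, its factor is at most
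$$b^2(1+2\delta)\alpha\le(1+\epsilon/6)^4\alpha\le(1+\epsilon)\alpha .$$

If $\mathrm B$ is randomized, every outcome of its coins gives a range that is independent of the bids, and hence a truthful mechanism. The core does not depend on the coins, so we may take expectations in the proof of Lemma 2.

Every admissible prefix can be completed with zeros, so depth-first search lists $\mathcal U$ with polynomial delay. Since $W=O(\epsilon^{-1}\log\epsilon^{-1})$, the next lemma completes the proof.

**Lemma 4.** $|\mathcal U|\le(2n)^{3W}$.

*Proof.* An admissible sequence is determined by the positive integers $e_j=1+K_j/D_j$. Let $P_j=K_0+\dots+K_j$. For $j<W$ we have $e_j\le2P_j$. For $j\ge W$ we have $D_j=P_{j-W}$, and so
$$P_j\ge P_{j-W}+K_j=e_jP_{j-W}.$$
Thus, for each residue $0\le r<W$, the product telescopes:
$$e_r\,e_{r+W}\cdots e_{r+(\ell-1)W}\le2P_{r+(\ell-1)W}\le2n .$$
The number of $\ell$-tuples of positive integers with product at most $2n$ is at most
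$$\sum_{g_1,\dots,g_\ell\ge1}\Big(\frac{2n}{g_1\cdots g_\ell}\Big)^2=(2n)^2\Big(\frac{\pi^2}6\Big)^{\ell}\le(2n)^3 .$$
There is one such tuple for each of the $W$ residues. ∎

## 6 Lower Bounds

In this section the mechanism knows $n$, $m$ and $\alpha$. It may choose its queries adaptively after seeing the bids, and it may output any allocation. It must be truthful for every function in the stated class and every deterministic $\alpha$-approximate black box for that function.

**Theorem 2.** *Let $p=\infty$, $\alpha>1$ and $0<\epsilon\le\min\{(\alpha-1)/5,\ 1/(100\alpha^2)\}$. Let $n$ be sufficiently large in terms of $\alpha$ and $\epsilon$. A deterministic truthful black-box mechanism with factor $(1+\epsilon)\alpha$ for all non-decreasing subadditive functions makes more than*
$$n^{\ln(1/\epsilon)/(20\epsilon)}$$
*queries on some instance with $n$ agents and $m=n^{O(\alpha/\sqrt\epsilon)}$ items.*

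In particular, the number of queries in Theorem 1 cannot be improved to $g(\epsilon)\cdot\mathrm{poly}(m,n)$ for any function $g$.

**Theorem 3.** *Let $n$ be a sufficiently large multiple of $4$, and let $m=n^6$. For every $p$ and every $\alpha\ge34$, a deterministic truthful black-box mechanism for all non-decreasing functions that makes fewer than $e^{n/32}$ queries has factor at least $\alpha^2/2312$.*

Here $\alpha$ may depend on $n$. Both theorems follow from one construction.

### 6.1 Functions Built from Random Partitions

Fix an integer $k\ge1$ and numbers $0<\eta<\tau$, and let $m=n^{2k+4}$. Asymptotic statements refer to $n\to\infty$ with $k$ fixed. They are uniform in all other parameters.

A *template* is a partition of $\mathcal J$ into $n$ or $n-1$ *cells*, each with a weight of at least $\eta$. In a *random* template, each item chooses its cell uniformly and independently. A set of at most $n^2$ items is *small*, and may be used in a cover at weight $\eta$.

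For a family $\mathcal F$ of templates, consider the covers of a set $S$ by at most $k$ sets, each a small set or a cell of a template in $\mathcal F$. Let $f_{\mathcal F}(S)$ be the least total weight of such a cover, or $\tau$ if no cover weighs less than $\tau$.

This function is non-decreasing and vanishes on $\emptyset$. If $k\eta\ge\tau$, the limit on the number of sets has no effect. In that case covers can be united, so $f_{\mathcal F}$ is subadditive.

A *packing* of a template assigns its cells to the agents who are present, at most $k$ to each. The *nominal workload* of an agent is the total weight of her cells, and the *nominal cost* is computed from these workloads. If the template belongs to $\mathcal F$, the workloads under $f_{\mathcal F}$ are at most the nominal ones. The next lemma gives a converse.

**Lemma 5.** *Draw at most $2^n$ independent random templates. With probability $1-o(1)$, the following holds for all choices of weights and all subfamilies $\mathcal F$. If all workloads of an allocation under $f_{\mathcal F}$ are less than $\tau$, then there is a packing of some template in $\mathcal F$ such that each agent's cells belong to a minimum-weight cover of her bundle. In particular, her nominal workload is at most her actual workload.*

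*Proof.* See Appendix A. ∎

**Lemma 6.** *Fix a set $S$ and a family $\mathcal F$ of at most $2^n$ templates. Let $H$ be a random template with $n$ cells. For large $n$, we have $f_{\mathcal F\cup\{H\}}(S)=f_{\mathcal F}(S)$ with probability at least $1-2^{-n^2/2}$.*

*Proof.* See Appendix B. ∎

### 6.2 Constructing the Hard Instances

Choose parameters $\theta>1$ and $\gamma,\kappa\ge1$ with
$$\theta\gamma\le\tau,\qquad\kappa\theta\gamma\le\alpha .$$
Split $[n]$ into consecutive blocks $I_1,\dots,I_w$. Put $a_i=\tau^{1-j}$ for $i\in I_j$, and set $\eta=a_n/\alpha$. For $A\subseteq[n]$, define
$$x^A_i=\begin{cases}\theta\gamma a_i&\text{if }i\in A,\\ \theta a_i&\text{if }i\notin A,\end{cases}\qquad\qquad c^A_i=\frac1{x^A_i}.$$

A *prefix set* is a set that meets each block in an initial segment. If $A$ is a prefix set, then $\mathbf x^A$ is non-increasing. Fix integers $0\le h<h'\le n$. The prefix sets of size $h$ are called *secrets*.

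We work in one of two regimes:

- **Subadditive regime:** $k=\lceil\tau/\eta\rceil$, and we require $\tau-1\le\eta$.
- **General regime:** $k=1$.

For a secret $A$, the instance uses the following independent random templates.

- For each prefix set $A'$ of size $h'$, a *standard* template with weights $\mathbf x^{A'}$.
- In the subadditive regime only, for each pair $i<i'$, a *merged* template. Its weights are those of $\mathbf a$, with $a_i$ and $a_{i'}$ replaced by the single weight $a_i+a_{i'}$.
- A *light* template $G$ with weights $\mathbf a$.
- A *hidden* template $H$ with weights $\kappa\mathbf x^A/\alpha$.

For large $n$ there are at most $2^n$ templates. Let $\mathcal F$ be the family of standard and merged templates, which does not depend on $A$. Write
$$f_0=f_{\mathcal F},\qquad f_1=f_{\mathcal F\cup\{G\}},\qquad f_2=f_{\mathcal F\cup\{G,H\}}.$$
The public function will be $f_2$.

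**The black box.** For a multiplier vector $\mathbf u$, consider all packings of templates in $\mathcal F$. Consider also the allocation of all items to a cheapest agent, with nominal cost $\tau\min_iu_i$. Let $V(\mathbf u)$ be the least nominal cost among these, and let $\mathrm B_0(\mathbf u)$ attain it.

Let $V_A(\mathbf u)$ be the least nominal cost of a packing of $n$ cells with weights $\mathbf x^A$, or $\infty$ if there is no packing. We say that $\mathbf u$ *exposes* $A$ if
$$\kappa V_A(\mathbf u)<V(\mathbf u).$$
In that case, $\mathrm B_A(\mathbf u)$ assigns the cells of $G$ according to a packing that attains $V_A(\mathbf u)$. Otherwise, $\mathrm B_A(\mathbf u)=\mathrm B_0(\mathbf u)$. Note that $\mathrm B_A$ does not depend on the cells of $H$.

In the next two lemmas, assume that the conclusion of Lemma 5 holds.

**Lemma 7.** *$\mathrm B_A$ is an $\alpha$-approximate black box for $f_2$.*

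*Proof.* Since $\mathbf a\le\mathbf x^A$ and $\kappa\ge1$, the cost of $\mathrm B_A(\mathbf u)$ is at most $\min\{V(\mathbf u),\kappa V_A(\mathbf u)\}$.

An allocation in which some workload equals $\tau$ costs at least $V(\mathbf u)$. By Lemma 5, any other allocation costs at least the nominal cost of some packing. The weights of both $G$ and $H$ are at least $\kappa\mathbf x^A/\alpha$. Hence $\mathrm{OPT}(\mathbf u)\ge\min\{V(\mathbf u),\kappa V_A(\mathbf u)/\alpha\}$. ∎

Call a workload vector *standard* if it is obtained from the weights of a standard template by permuting entries within blocks.

**Lemma 8.** *Suppose that an allocation gives every agent $i$ a workload less than $\tau a_i$ under $f_1$. Then its workload vector is standard or equals $\mathbf a$. If the hypothesis holds under $f_0$, then the workload vector under $f_0$ is standard.*

*Proof.* Take the packing given by Lemma 5. Regard a merged cell as two cells, of weights $a_i$ and $a_{i'}$, that go to the same agent. Then for each $j$ the template has $|I_j|$ cells of *type* $j$, each of weight at least $\tau^{1-j}$.

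A cell of type $j$ is too heavy for an agent of a later block. If an agent of $I_j$ holds a cell of type $j$, then she holds no other cell, and her workload equals the weight of that cell. In the general regime, this is because her cover consists of one set. In the subadditive regime, it is because she has less than $(\tau-1)\tau^{1-j}\le\eta$ to spare, while any further cell or small set weighs at least $\eta$.

By induction on $j$, the cells of type $j$ go to the agents of $I_j$, one each. So the template is not merged. It is therefore standard or, under $f_1$, possibly light. ∎

**Lemma 9.** *Let $n$ be large and $Q\le2^n$. Suppose that no $Q$ multiplier vectors together expose all secrets. Let $M$ be a deterministic truthful mechanism that makes at most $Q$ queries, for the class of non-decreasing functions (non-decreasing subadditive functions in the subadditive regime). Then there are a secret $A$ and templates such that $\mathrm B_A$ is $\alpha$-approximate for $f_2$ and, when $M$ is run with $(f_2,\mathrm B_A)$, one of the following holds.*

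*(i) For some $A'\subseteq A$, on bids $\mathbf c^{A'}$, some agent has load at least $\tau/(\theta\gamma)$.*

*(ii) On bids $\mathbf c^A$, at least $h'-h$ agents have load $\gamma$.*

*Proof.* We draw the templates in three stages, cutting off any run that attempts more than $Q$ queries. The *relevant sets* of a run are the sets that it evaluates and the bundles that it outputs, if any. There are at most $Q+n$ of them.

First draw $\mathcal F$, and run $M$ with $(f_0,\mathrm B_0)$ on bids $\mathbf c^\emptyset$. Choose a secret $A$ that none of its calls exposes. Fix a chain $\emptyset=A_0\subset A_1\subset\dots\subset A_h=A$ that adds one agent at a time.

Next draw $G$. By Lemma 6, with probability $1-o(1)$, the functions $f_0$ and $f_1$ agree on the relevant sets of the first run. The run with $(f_1,\mathrm B_A)$ on $\mathbf c^\emptyset$ is then identical to it. Now run $M$ with $(f_1,\mathrm B_A)$ on every $\mathbf c^{A_t}$.

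Finally draw $H$. With probability $1-o(1)$, the functions $f_1$ and $f_2$ agree on the relevant sets of all these runs. Replacing $f_1$ by $f_2$ then changes neither the runs nor the workloads of their outputs.

The cells of all templates were drawn independently, so the conclusion of Lemma 5 also holds with probability $1-o(1)$. Fix an outcome in which all three events occur. By Lemma 7, $(f_2,\mathrm B_A)$ is a legal instance. Hence none of the runs was cut off, and Fact 1 applies to their outputs.

Suppose that (i) fails. Every bid of agent $i$ along the chain is at least $1/(\theta\gamma a_i)$, so her workload is always less than $\tau a_i$. By Lemma 8, every workload vector along the chain is standard or equals $\mathbf a$. The first one is standard, because it is also a workload vector under $f_0$.

In passing from $A_t$ to $A_{t+1}$, a single agent $i$ lowers her bid. If the old workload vector is standard, Fact 1 shows that her new workload is at least $\theta a_i>a_i$. So the new vector is standard too.

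It follows that on bids $\mathbf c^A$, at least $h'$ agents $i$ have workload $\theta\gamma a_i$. At least $h'-h$ of them lie outside $A$, and these have load $\gamma$. ∎

### 6.3 Proof of Theorem 2

Use the subadditive regime with
$$\theta=\gamma=1+2\epsilon,\qquad\tau=\gamma^4,\qquad\kappa=1 .$$
Let $w$ be the largest integer with $\tau^{1-w}\ge\sqrt\epsilon$, and let the block sizes differ by at most one. The assumptions on $\epsilon$ give
$$\theta\gamma\le1+5\epsilon\le\alpha,\qquad \tau-1\le10\epsilon\le\sqrt\epsilon/\alpha\le\eta,$$
as the construction requires. Also, $k=O(\alpha/\sqrt\epsilon)$ does not depend on $n$.

Since $\ln\tau\le8\epsilon$, we have $w\ge\ln(1/\epsilon)/(16\epsilon)$. As $\epsilon\le1/100$, it follows that $w-2\ge\ln(1/\epsilon)/(20\epsilon)$. Put $Q=n^{w-2}$. There are $\prod_j(|I_j|+1)\ge(n/w)^w$ prefix sets. So for large $n$ we can choose $h<n$ such that there are more than $Q$ secrets. Let $h'=h+1$.

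We claim that a vector $\mathbf u$ exposes at most one secret. Assume that $u_1\le\dots\le u_n$ and that $\mathbf u$ exposes $A$. Consider a packing that attains $V_A(\mathbf u)$. If it gave two cells to the same agent, it would induce a packing of the corresponding merged template with no larger nominal workloads. That would imply $V(\mathbf u)\le V_A(\mathbf u)$, which is false. So it gives one cell to each agent, and Observation 1 yields
$$u_ix_i^A<V(\mathbf u)\quad\text{for all }i. \tag{3}$$
If $\mathbf u$ also exposes a secret $A'\ne A$, then (3) holds for the prefix set $A\cup A'$. It then holds for a prefix set of size $h+1$ contained in $A\cup A'$. The standard template of that set has a packing of nominal cost less than $V(\mathbf u)$. This contradiction proves the claim.

Hence Lemma 9 applies to any mechanism that makes at most $Q$ queries. We bound the optimum by giving cell $i$ of $H$ to agent $i$.

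- In case (i), the makespan is at least $\gamma^2$, and the optimum is at most $\gamma/\alpha$.
- In case (ii), the makespan is at least $\gamma$, and the optimum is at most $1/\alpha$.

In both cases the factor is at least $\gamma\alpha>(1+\epsilon)\alpha$. ∎

### 6.4 Proof of Theorem 3

Use the general regime with singleton blocks, so that every set is a prefix set. Take
$$\theta=2,\quad\kappa=17,\quad\gamma=\alpha/34,\quad\tau=n\gamma^3,\quad h=n/2,\quad h'=3n/4 .$$

We claim that a vector $\mathbf u$ exposes at most an $e^{-n/32}$ fraction of the secrets. If some agent is absent, then $V_A(\mathbf u)=\infty$ and nothing is exposed. Otherwise, assume that $u_1\le\dots\le u_n$, and put $v_i=u_ia_i$. Let $I$ consist of the $n/4$ indices with the largest $v_i$, and let $t=\min_{i\in I}v_i$. The standard template of $[n]\setminus I$ shows that
$$V(\mathbf u)\le2\|\mathbf v\|_p+2\gamma t\,n^{1/p}.$$

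By Observation 1, $V_A(\mathbf u)=\|(u_ix^A_i)_i\|_p\ge2\|\mathbf v\|_p$. If $|A\cap I|\ge n/16$, then also $V_A(\mathbf u)\ge2\gamma t\,n^{1/p}/16$. In that case $V(\mathbf u)\le17V_A(\mathbf u)$, and $A$ is not exposed. For a uniformly random secret, $|A\cap I|$ is hypergeometric with mean $n/8$. By Hoeffding's inequality, it is less than $n/16$ with probability at most $e^{-n/32}$. This proves the claim.

So Lemma 9 applies to any mechanism that makes fewer than $e^{n/32}$ queries.

- In case (i), the cost is at least $n\gamma^2/2$, while $G$ shows that the optimum is at most $n/2$.
- In case (ii), the cost is at least $\gamma n^{1/p}/4$, while $H$ shows that the optimum is at most $n^{1/p}/(2\gamma)$.

In both cases the factor is at least $\gamma^2/2=\alpha^2/2312$. ∎

## References

1. N. Andelman, Y. Azar, M. Sorani. Truthful approximation mechanisms for scheduling selfish related machines. *Theory Comput. Syst.* 40, 2007.
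2. A. Archer, É. Tardos. Truthful mechanisms for one-parameter agents. *FOCS*, 2001.
3. S. Chawla, N. Immorlica, B. Lucier. On the impossibility of black-box transformations in mechanism design. arXiv:1109.2067; conference version in *STOC*, 2012.
4. G. Christodoulou, A. Kovács. A deterministic truthful PTAS for scheduling related machines. *SIAM J. Comput.* 42, 2013.
5. P. Dhangwatnotai, S. Dobzinski, S. Dughmi, T. Roughgarden. Truthful approximation schemes for single-parameter agents. *SIAM J. Comput.* 40, 2011.
6. L. Epstein, A. Levin, R. van Stee. A unified approach to truthful scheduling on related machines. *Math. Oper. Res.* 41, 2016.
7. L. Epstein, J. Sgall. Approximation schemes for scheduling on uniformly related and identical parallel machines. *Algorithmica* 39, 2004.
8. U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM* 45, 1998.
9. G. Goel, C. Karande, L. Wang. Single-parameter combinatorial auctions with partially public valuations. arXiv:1007.3539, 2010.
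10. I. L. Gørtz, M. Molinaro, V. Nagarajan, R. Ravi. Capacitated vehicle routing with nonuniform speeds. *Math. Oper. Res.* 41, 2016.
11. D. Hochbaum, D. Shmoys. A polynomial approximation scheme for scheduling on uniform processors: using the dual approximation approach. *SIAM J. Comput.* 17, 1988.
12. Z. Huang, L. Wang, Y. Zhou. Black-box reductions in mechanism design. *APPROX*, 2011.
13. S. Im, N. Kell, D. Panigrahi, M. Shadloo. Online load balancing for related machines. arXiv:1709.10455.
14. K. Jansen, M. Maack, A. Mäcker. Scheduling on (un-)related machines with setup times. arXiv:1809.10428.
15. V. Mirrokni, M. Schapira, J. Vondrák. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. *EC*, 2008.
16. W. Suksompong. On black-box transformations in downward-closed environments. arXiv:1707.00230.

## Appendix A. Proof of Lemma 5

Fix the indices of at most $nk$ cells, not including all the cells of any one template. Suppose that $k_P$ of them belong to template $P$, which has $n_P\in\{n-1,n\}$ cells.

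For $0\le s\le n_P-1$ we have
$$1-s/n_P\ge n_P^{-s/(n_P-1)},$$
because the right side is convex in $s$ and equality holds at both endpoints. So each item, independently, avoids the chosen cells with probability
$$\prod_P\Big(1-\frac{k_P}{n_P}\Big)\ge n^{-nk/(n-2)}\ge n^{-2k}.$$

The expected number of uncovered items is therefore at least $n^4$. By the Chernoff bound, fewer than $n^4/2$ items are uncovered with probability at most $e^{-n^4/8}$. There are at most $(n2^n+1)^{nk}=e^{O(n^2)}$ choices of cells. Moreover, $nk$ small sets contain at most $kn^3<n^4/2$ items. Hence, with probability $1-o(1)$, every cover of $\mathcal J$ by at most $nk$ cells and small sets includes all the cells of some template. This event does not involve the weights.

Now take an allocation whose workloads under $f_{\mathcal F}$ are all less than $\tau$. Each bundle has a minimum-weight cover by at most $k$ sets, and its weight equals the workload. Together these covers cover $\mathcal J$, so they include all the cells of some template in $\mathcal F$. Assign each of these cells to one agent whose cover contains it. ∎

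## Appendix B. Proof of Lemma 6

Call $R$ a *remainder* if it is obtained from $S$ by removing at most $k$ cells of templates in $\mathcal F$. There are at most $(n2^n+1)^k$ remainders. For each of them, let
$$\lambda_R=\max\Big\{n^2,\ \frac{|R|}{k+1}\Big\}.$$

The number of items of $R$ in a given cell of $H$ is binomial with mean $|R|/n$, which is at most $\lambda_R/6$ for large $n$. By the Chernoff bound, it exceeds $\lambda_R$ with probability at most $2^{-\lambda_R}\le2^{-n^2}$. So with probability at least $1-2^{-n^2/2}$, every cell of $H$ contains at most $\lambda_R$ items of every remainder $R$. Assume that this holds.

Take a cover of $S$ by at most $k$ sets, which may include cells of $H$. Let $R$ be the part of $S$ not covered by its cells from $\mathcal F$. Each of its other sets contains at most $\lambda_R$ items of $R$, so $|R|\le k\lambda_R$. This forces $\lambda_R=n^2$.

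We may therefore replace each cell of $H$ in the cover by its intersection with $R$, which is a small set. The result still covers $S$, weighs no more, and does not use $H$. Hence $f_{\mathcal F}(S)\le f_{\mathcal F\cup\{H\}}(S)$. The reverse inequality is immediate. ∎
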